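# A SHORT PROOF OF ROOT-*n* CONVERGENCE IN TRANSFORMATION-KERNEL DENSITY ESTIMATION, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

Yang (2000) stated that a twice bias-corrected estimator of the optimal transformation parameter is asymptotically normal at the root-$n$ rate. We show that the statement is false as printed, and give a short proof of a corrected version. One coefficient in the estimator is changed, the pilot bandwidth must satisfy $nb^9\to\infty$ and $nb^{12}\to0$, and local regularity and nondegeneracy conditions are made explicit. The proof rests on one expansion of one $U$-statistic. Under the same regularity conditions it also identifies the limiting variance and, with further correction steps, covers all of Yang's bandwidth intervals.

*Keywords and Phrases:* Bias correction; Hoeffding decomposition; optimal transformation; pilot bandwidth; vector parameter

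## 1. INTRODUCTION

A kernel estimator with a single bandwidth copes poorly with a density that is sharply peaked in one region and flat in another. A standard remedy is to smooth the data on a transformed scale. Let $X,X_1,\dots,X_n$ be i.i.d. with a density supported on $S$, and let $\{g_\lambda\}$ be strictly increasing maps on $S$, indexed by a compact interval $\Lambda$ and scaled to preserve the variance of $X$. The density $f_\lambda$ of $g_\lambda(X)$ is estimated by

$$\hat f_\lambda(y)=n^{-1}\sum_{i=1}^n\varphi_b\{y-g_\lambda(X_i)\},\tag{1.1}$$

where $\varphi$ is the standard normal density, $\varphi_b(y)=b^{-1}\varphi(y/b)$, and $b=b_n$ is a nonrandom pilot bandwidth. Put

$$R_k(\lambda)=\int (f_\lambda^{(k)})^2,\qquad \hat R_k(\lambda)=\int(\hat f_\lambda^{(k)})^2,\qquad L=R_2,\qquad \hat L=\hat R_2.\tag{1.2}$$

Following Wand, Marron and Ruppert (1991), the best transformation is given by the minimizer $\lambda_0$ of $L$, which is estimated by minimizing $\hat L$. The main result of Yang (2000), his Theorem 3, is that two linear corrections of $\hat L$ yield a root-$n$ asymptotically normal estimator. His argument, the only one we know of, expands derivatives of $\hat R_2,\hat R_3,\hat R_4$ one at a time. It takes six lemmas, five propositions and a martingale central limit theorem, and two of the lemmas are proved only in his dissertation.

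We treat $\hat L$ and its correction terms as a single statistic, whose kernel is a Gaussian-based kernel of Wand and Schucany (1990). Its bias is read off a Fourier transform, and its variance is bounded by the decomposition of Hoeffding (1948). Giné and Nickl (2008) use these two tools in the same way for the estimator of $\int f^2$ of Hall and Marron (1987). The observation that differentiating in $\lambda$ costs no power of $b$ is taken from Yang's calculations. For jackknife bias corrections of other minimizers of kernel $U$-statistics, see Cattaneo, Jansson and Nagasawa (2025).

Yang's assumptions are:

- A1: $L$ has a unique minimizer $\lambda_0$ in $\Lambda$;
- A2: $\inf\{L(\lambda):|\lambda-\lambda_0|>\varepsilon\}>L(\lambda_0)$ for each $\varepsilon>0$;
- A3: $g_\lambda(x)$ is $C^\infty$ on $S\times\Lambda$;
- A4: each $f_\lambda$ is a rapidly decreasing (Schwartz) function.

His proof also divides by $L''(\lambda_0)$, takes moments of $\lambda$-derivatives of $g_\lambda(X)$, and differentiates under integrals uniformly in $\lambda$; see his (2.3), (4.8), Lemma 4.3 and Proposition 4.3. A1–A4 do not justify these steps. We therefore state $L''(\lambda_0)>0$ as a hypothesis and add a local condition, in which $\partial=\partial/\partial\lambda$ and $\Delta=g_\lambda(x)-g_\lambda(x')$.

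- A5: on some compact interval $N\subset\Lambda$ with $\lambda_0$ in its interior,
  - (a) $\lambda\mapsto f_\lambda^{(k)}$ is twice continuously differentiable into $L^2(\mathbb R)$, for each $k\ge0$;
  - (b) for some function $M\ge1$ with $EM(X)^4<\infty$, all $x,x'\in S$ and $l=1,2$,
  $$|\partial^lg_\lambda(x)|\le M(x)^l,\qquad|\partial^l\Delta|\le\{M(x)+M(x')\}^l\,|\Delta|.$$

Theorem 2 shows that A5 cannot simply be omitted. For some standard families it is automatic. Suppose that $\tau_\lambda=g_\lambda\circ g_{\lambda_0}^{-1}$ is defined on $\mathbb R$, and that on $\mathbb R\times N$ the function $\tau_\lambda'(y)$, its reciprocal and all its partial derivatives are bounded. Then A4 gives (a), since $f_\lambda=(f_{\lambda_0}/\tau_\lambda')\circ\tau_\lambda^{-1}$, and the mean value theorem gives (b) with $M=C(1+|g_{\lambda_0}|)$. This covers the Johnson family $g_\lambda(x)=c(\lambda)\sinh^{-1}(\lambda x)$, $\lambda>0$, for which $\tau'_\lambda(y)$ is a smooth positive function of $(\lambda,\tanh\{y/c(\lambda_0)\})\in N\times[-1,1]$.

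Section 2 states the corrected theorem and shows that the printed one fails. Section 3 treats vector parameters. All proofs are in Section 4, and none uses a result of Yang (2000).

## 2. ASYMPTOTICS OF THE CORRECTED ESTIMATOR

Let $\hat\lambda_0$ minimize $\hat L$ over $\Lambda$. For $j\ge1$, let $\hat\lambda_j$ minimize over $\Lambda$

$$\hat L_j(\lambda)=\hat L(\lambda)+\lambda\sum_{k=1}^j\frac{b^{2k}}{k!}\,\hat R_{k+2}'(\hat\lambda_{j-1}).\tag{2.1}$$

Any measurable choice of minimizers is allowed. The estimators $\hat\lambda_0$ and $\hat\lambda_1$ are exactly Yang's. His second corrected estimator, which we call $\hat\lambda_2^*$, has $-4/3$ in place of $1/2$ as the coefficient of $b^4\hat R_4'(\hat\lambda_1)$. Define

$$H=L''(\lambda_0),\qquad\psi(x)=2\,\partial\big[f_\lambda^{(4)}\{g_\lambda(x)\}\big]\Big|_{\lambda_0},\qquad Z_n=n^{-1}\sum_{i=1}^n\psi(X_i).$$

**THEOREM 1** *Assume A1–A5 and $H>0$, and let $b\to0$, $nb^9\to\infty$. For each fixed $j\ge0$,*

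$$\hat\lambda_j-\lambda_0=-H^{-1}Z_n+O_p(b^{2j+2})+o_p(n^{-1/2}).\tag{2.2}$$

*If also $nb^{4j+4}\to0$, then*

$$\sqrt n(\hat\lambda_j-\lambda_0)\xrightarrow{D}N(0,\sigma_0^2),\qquad\sigma_0^2=H^{-2}E\psi(X)^2.\tag{2.3}$$

*In particular, (2.3) holds for $\hat\lambda_2$ when $nb^{12}\to0$.*

The case $j=2$ is the corrected form of Yang's Theorem 3. He allows $b\in[n^{(-1+\delta)/9},n^{-\delta}]$ with $0<\delta<1/10$. Two steps cover this whole interval if $\delta>1/12$, and $j$ steps cover it if $(4j+4)\delta>1$.

The next result explains why we depart from the printed statement. It plays no part in the proof of Theorem 1.

**THEOREM 2**

(i) *Under the hypotheses of (2.2), if $R_4'(\lambda_0)=0$ then $\hat\lambda_2^*$ satisfies (2.2) with $j=2$. If $R_4'(\lambda_0)\neq0$, which occurs for some families, then $\sqrt n|\hat\lambda_2^*-\lambda_0|\to\infty$ in probability.*

(ii) *For some family satisfying A1–A5 and $H>0$, and for $b\to0$, $nb^9\to\infty$, the limit (2.3) with $j=2$ holds only if $nb^{12}\to0$.*

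(iii) *For some family satisfying A1–A4, with $\lambda_0$ interior, $L$ smooth and $H>0$, the minimizers can be chosen so that $\Pr\{|\hat\lambda_j-\lambda_0|\ge(\log n)^{-1/2}\}\to1$. This is so for every $j$ and every bandwidth sequence, and also for $\hat\lambda_2^*$.*

The coefficient $-4/3$ can be traced to two slips. Yang's (4.6) has $1/4!$ where the Gaussian fourth moment gives $3/4!$, and the $b^2$ term of the first expansion in his Proposition 4.4 has the wrong sign.

## 3. VECTOR PARAMETER CASE

Now let $\Lambda$ and $N$ be compact rectangles in $\mathbb R^p$. In (2.1) and in $\psi$, read $\lambda$-derivatives as gradients and the product with $\lambda$ as an inner product. Let $H$ be the Hessian of $L$ at $\lambda_0$. A1–A4 are unchanged. With $d=\lfloor p/2\rfloor+2$, we assume

- A5′: A5(a) holds with $d$ continuous derivatives, and A5(b) holds with $EM(X)^{2d}<\infty$ for all partial derivatives in $\lambda$ of orders $l=1,\dots,d$.

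For $p=1$ this is A5. The following is the corrected form of Yang's Proposition 3.3.

**PROPOSITION 3.1** *Assume A1–A4 and A5′, with $H$ positive definite, and let $b\to0$, $nb^9\to\infty$. Then (2.2) holds. If also $nb^{4j+4}\to0$, then*

$$\sqrt n(\hat\lambda_j-\lambda_0)\xrightarrow{D}N\big(0,\;H^{-1}E\{\psi(X)\psi(X)^T\}H^{-1}\big).$$

## 4. PROOFS

The hypotheses of (2.2) are in force through the proof of Theorem 1. Constants $C$ do not depend on $n$ or on $\lambda\in N$.

By A5(a) and the inequality $\|w\|_\infty^2\le\|w\|_2\|w'\|_2$, the functions $\partial^lf_\lambda^{(k)}(y)$, $l\le2$, are bounded and continuous on $\mathbb R\times N$. Hence $|\psi|\le CM$. Integration by parts gives $L(\lambda)=Ef_\lambda^{(4)}\{g_\lambda(X)\}$, so dominated convergence gives $E\psi(X)=2L'(\lambda_0)=0$. By the ordinary central limit theorem,

$$\sqrt nZ_n\xrightarrow{D}N\{0,E\psi(X)^2\}.\tag{4.1}$$

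Fix a real polynomial $P(s)=\sum_kc_ks^k$ with $c_0=1$. Let $K$ be the function with Fourier transform $m(t)=P(t^2)e^{-t^2}$. It is even and rapidly decreasing, and $\int K=1$. Let $\chi_\lambda$ be the characteristic function of $g_\lambda(X)$, and $\hat\chi_\lambda$ its empirical version. Parseval's identity and Fourier inversion give

$$\begin{aligned}T_P(\lambda):=\sum_kc_kb^{2k}\hat R_{k+2}(\lambda)&=\frac1{2\pi}\int m(bt)\,t^4|\hat\chi_\lambda(t)|^2dt\\&=\frac1{n^2}\sum_{i,i'}h_\lambda(X_i,X_{i'}),\end{aligned}\tag{4.2}$$

where $h_\lambda(x,x')=b^{-5}K^{(4)}(\Delta/b)$. Likewise,

$$B(\lambda):=Eh_\lambda(X_1,X_2)-L(\lambda)=\frac1{2\pi}\int\{m(bt)-1\}\,t^4|\chi_\lambda(t)|^2dt.$$

By A5(a) and the Cauchy–Schwarz inequality, each map $\lambda\mapsto t^{2k}|\chi_\lambda(t)|^2$ is $C^2$ from $N$ into $L^1(dt)$. So $B$ may be differentiated twice under the integral. Since $|m(t)-1|\le Ct^2$,

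$$|B|+|B'|+|B''|\le Cb^2\quad\text{on }N.\tag{4.3}$$

Write $\beta_P=B'(\lambda_0)$. If $P(s)e^{-s}=1+\gamma s^r+O(s^{r+1})$ as $s\to0$, the same bound holds on all of $[0,\infty)$, because the left side is bounded there. Hence

$$\beta_P=\gamma\, b^{2r}R_{r+2}'(\lambda_0)+O(b^{2r+2}).\tag{4.4}$$

For $P_j(s)=\sum_{k=0}^js^k/k!$ we have $r=j+1$ and $\gamma=-1/(j+1)!$. Note that $T_{P_0}=\hat L$.

**PROPOSITION 4.1** *We have $T_P(\lambda_0)\to L(\lambda_0)$ in probability. If $\tilde\lambda\to\lambda_0$ in probability, then*

$$T_P'(\tilde\lambda)=L'(\tilde\lambda)+Z_n+\beta_P+O_p(b^2|\tilde\lambda-\lambda_0|)+o_p(n^{-1/2}).\tag{4.5}$$

*Proof* Let $W(\lambda)$ be the average of $h_\lambda(X_i,X_{i'})-Eh_\lambda(X_1,X_2)$ over the pairs $i<i'$. Then

$$T_P=(1-n^{-1})(L+B+W)+K^{(4)}(0)/(nb^5),\tag{4.6}$$

and the last term is free of $\lambda$ and tends to zero.

With $z=\Delta/b$,

$$\partial h_\lambda=b^{-5}K^{(5)}(z)\,\partial z,\qquad\partial^2h_\lambda=b^{-5}\{K^{(6)}(z)(\partial z)^2+K^{(5)}(z)\,\partial^2z\}.$$

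A5(b) says that $|\partial^lz|\le\{M(x)+M(x')\}^l|z|$. As $K$ is rapidly decreasing, for $l=0,1,2$,

$$|\partial^lh_\lambda|\le\frac{C\{M(x)+M(x')\}^l}{b^5(1+|z|)},\qquad\text{so}\qquad E\{\partial^lh_\lambda(X_1,X_2)\}^2\le Cb^{-9}.\tag{4.7}$$

The second bound follows from the first because, given either observation, $(1+|z|)^{-2}$ has conditional mean at most $2b\|f_\lambda\|_\infty$. The first bound also permits differentiation under expectations. Next put

$$q_\lambda(x)=Eh_\lambda(x,X)=\int K(u)\,f_\lambda^{(4)}\{g_\lambda(x)-bu\}\,du.$$

The chain rule gives $|\partial^lq_\lambda|\le CM^l$. By dominated convergence, $2\,\partial q_\lambda(X)|_{\lambda_0}\to\psi(X)$ in mean square.

Hoeffding's decomposition for the kernel $\partial^lh_\lambda$ reads

$$\partial^lW=\frac2n\sum_{i=1}^n\{\partial^lq_\lambda(X_i)-E\partial^lq_\lambda(X)\}+\rho_l.$$

Here $\rho_l$ is an average of $\binom n2$ uncorrelated centered terms, each an orthogonal projection of one $\partial^lh_\lambda(X_i,X_{i'})$. Thus $E\rho_l^2\le Cn^{-2}b^{-9}=o(1/n)$, and consequently

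$$W'(\lambda_0)=Z_n+o_p(n^{-1/2}),\qquad E\{\partial^lW(\lambda)\}^2\le C/n\quad(l=0,1,2).\tag{4.8}$$

On the event $\tilde\lambda\in N$, the Cauchy–Schwarz inequality gives

$$|W'(\tilde\lambda)-W'(\lambda_0)|^2\le|\tilde\lambda-\lambda_0|\int_N(W'')^2=o_p(1/n),\tag{4.9}$$

since the integral has mean $O(1/n)$. Also $|B'(\tilde\lambda)-\beta_P|\le Cb^2|\tilde\lambda-\lambda_0|$ by (4.3). Substituting these bounds in (4.6) and in its derivative proves both claims. Q.E.D.

Consistency follows from the classical lower semicontinuity argument for minimizers.

**LEMMA 4.1** *If $a_n\to0$ in probability and $\mu_n$ minimizes $\hat L(\lambda)+a_n\lambda$ over $\Lambda$, then $\mu_n\to\lambda_0$ in probability.*

*Proof* We have $\hat L(\mu_n)\le\hat L(\lambda_0)+C|a_n|$, and the right side tends to $L(\lambda_0)$ in probability. Every subsequence has a further one along which this convergence is almost sure. Fix an outcome for which it holds and for which the empirical law of the $X_i$ converges weakly to the law of $X$. Let $\mu$ be any limit point of $\mu_n$ along that subsequence, and pass to indices with $\mu_n\to\mu$.

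By A3, $e^{itg_{\mu_n}}\to e^{itg_\mu}$ boundedly, and uniformly on compact subsets of $S$. Hence $\hat\chi_{\mu_n}(t)\to\chi_\mu(t)$ for every $t$. Fatou's lemma in (4.2), with $P=P_0$, gives $L(\mu)\le\liminf\hat L(\mu_n)\le L(\lambda_0)$. So $\mu=\lambda_0$ by A1, and compactness of $\Lambda$ completes the proof. Q.E.D.

*Proof of Theorem 1* Consider one correction step. Let $\tilde\lambda\to\lambda_0$ in probability, and let $\mu_n$ minimize $\hat L(\lambda)+a_n\lambda$, where $a_n=T_P'(\tilde\lambda)-\hat L'(\tilde\lambda)$. By (4.5) for $P$ and for $P_0$,

$$a_n=\beta_P-\beta_{P_0}+O_p(b^2|\tilde\lambda-\lambda_0|)+o_p(n^{-1/2})=o_p(1).$$

So $\mu_n$ is consistent by Lemma 4.1, and $\hat L'(\mu_n)+a_n=0$ with probability tending to one. Expand $\hat L'(\mu_n)$ by (4.5), and use $L'(\mu_n)=\{H+o_p(1)\}(\mu_n-\lambda_0)$. The terms $\beta_{P_0}$ cancel, leaving

$$\{H+o_p(1)\}(\mu_n-\lambda_0)=-Z_n-\beta_P+O_p(b^2|\tilde\lambda-\lambda_0|)+o_p(n^{-1/2}).\tag{4.10}$$

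Taking $P=P_0$, $\tilde\lambda=\lambda_0$ and $\mu_n=\hat\lambda_0$ gives (2.2) for $j=0$. For $j\ge1$, take $P=P_j$, $\tilde\lambda=\hat\lambda_{j-1}$ and $\mu_n=\hat\lambda_j$. Then $\beta_P=O(b^{2j+2})$ by (4.4), and $\tilde\lambda-\lambda_0=O_p(b^{2j}+n^{-1/2})$ by induction. This proves (2.2), and (2.3) follows from (4.1). Q.E.D.

*Proof of Proposition 3.1* A partial derivative of $h_\lambda$ of order $l$ is a sum of terms $b^{-5}K^{(4+k)}(z)\prod_{i=1}^k\partial^{\alpha_i}z$ with $|\alpha_i|\ge1$ and $\sum|\alpha_i|=l$. So under A5′, the bounds (4.7), $|\partial^lq_\lambda|\le CM^l$ and (4.8) hold for all partial derivatives of order $l\le d$.

Only (4.9) used $p=1$. Replace it by the Sobolev inequality on a rectangle [Adams and Fournier (2003), Theorem 4.12]: since $d-1\ge(p+1)/2$, every $w\in C^{d-1}(N)$ satisfies

$$|w(\lambda)-w(\lambda_0)|^2\le C|\lambda-\lambda_0|\sum_{|\alpha|\le d-1}\int_N(\partial^\alpha w)^2.$$

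Apply this to each component of the gradient of $W$. The rest of the proof is unchanged. Q.E.D.

*Proof of Theorem 2* The functions $1,y,y^2,\varphi^{(4)},\varphi^{(6)},\varphi^{(8)},\varphi^{(10)}$ are analytic and linearly independent on $\mathbb R$, hence independent on $(0,1)$. Their integrals against a function $u\in C_c^\infty(0,1)$ can therefore be prescribed freely. We always take $u\ne0$ orthogonal to the first four.

In each example, $X$ has the standard normal distribution function $\Phi$, and $\Lambda$ is a small interval centered at $0$. We specify positive densities $f_\lambda$ of unit variance, with distribution functions $F_\lambda$, and set $g_\lambda=F_\lambda^{-1}\circ\Phi$.

For (i) and (ii), let $f_\lambda=\varphi+\lambda u$. Then $g_\lambda(x)$ is jointly smooth, has positive $x$-derivative, and equals $x$ outside $(0,1)$. Moreover,

$$L(\lambda)=L(0)+\lambda^2\int(u'')^2,\qquad R_k'(0)=2(-1)^k\int\varphi^{(2k)}u.$$

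So A1–A5 hold with $\lambda_0=0$, $H>0$ and $M$ constant, while $R_3'(0),R_4'(0),R_5'(0)$ can take any values.

(i) Yang's second step is the case $P(s)=1+s-\frac43s^2$, $\tilde\lambda=\hat\lambda_1$ of (4.10). Here $P(s)e^{-s}=1-\frac{11}6s^2+O(s^3)$. For any family satisfying the hypotheses, (4.4) and (2.2) therefore give

$$\{H+o_p(1)\}(\hat\lambda_2^*-\lambda_0)=-Z_n+\tfrac{11}6b^4R_4'(\lambda_0)+O_p(b^6)+o_p(n^{-1/2}).$$

Both assertions follow, because $\sqrt n\,b^4\to\infty$.

(ii) Choose $R_3'(0)=R_4'(0)=0$ and $R_5'(0)=6$. Three applications of (4.10) and (4.4) give in turn $\hat\lambda_0=O_p(b^4+n^{-1/2})$, $\hat\lambda_1=O_p(b^6+n^{-1/2})$, and

$$\{H+o_p(1)\}\sqrt n\,\hat\lambda_2=-\sqrt nZ_n+\sqrt n\,b^6\{1+o_p(1)\}+o_p(1).$$

By (4.1), a centered normal limit forces $\sqrt n\,b^6\to0$.

(iii) Let $f_0=\varphi$. For $\lambda\ne0$, put $\epsilon=\exp(-\lambda^{-4})$ and

$$f_\lambda(y)=\varphi(y)+\lambda\epsilon^{3/2}u\{(y-\lambda^{-2})/\epsilon\}.$$

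This is positive for small $|\lambda|$, since $\epsilon=o\{\varphi(\lambda^{-2}+1)\}$, and A4 holds. We have $g_\lambda(x)=x$ whenever $\lambda^2x\le1$, so $g$ is smooth near every point $(x,0)$. It is smooth elsewhere by the implicit function theorem, which gives A3. Also

$$L(\lambda)=L(0)+\lambda^2\int(u'')^2+2\lambda\epsilon^{5/2}\int\varphi^{(4)}(\lambda^{-2}+\epsilon v)\,u(v)\,dv.$$

The last term and all its derivatives tend to zero as $\lambda\to0$. Hence $L$ is smooth, $L''(0)>0$, and A1–A2 hold with $\lambda_0=0$ when $\Lambda$ is small.

With probability tending to one, $\max_iX_i\le\log n$. On this event $\hat L$ is constant on the interval $|\lambda|\le(\log n)^{-1/2}$. Each corrected criterion is then affine on that interval, so its minimum over the interval is attained at an endpoint. It therefore has a global minimizer with $|\lambda|\ge(\log n)^{-1/2}$, and we choose one of largest modulus. Q.E.D.
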